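# The confidence level of adaptive Huber trace regression with concave spectral regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Huber regression is used to obtain exponentially small failure probabilities under heavy-tailed errors, and concave penalties are used to remove shrinkage bias. We ask whether the global minimizer of a criterion combining the two can do both. For high-dimensional trace regression with Gaussian covariates and errors with a finite $(1+\delta)$-th moment, we determine, up to constants, how much of the nominal confidence exponent each concave spectral penalty retains. Exponential confidence is retained if and only if the slope of the penalty decays no faster than $1/\sqrt{\log u}$. For SCAD and MCP with the usual tuning and $n\le d_1d_2$, the worst-case failure probability has exact order $(d_1+d_2)^{-\delta}$. We also describe the transition as $n$ passes $d_1d_2$, and show that a loose rank constraint restores exponential confidence for every concave penalty.

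*MSC:* 62J05, 62H12, 62F35

*Keywords:* Huber trace regression model; Nonconvex regularization; Global minimizer; Deviation bound

## 1. Introduction

Under heavy-tailed errors, an estimator may be accurate on most samples and still fail badly with a probability that decays only polynomially. Catoni [6] showed that the sample mean has this defect and that a suitable M-estimator avoids it. In regression, the same improvement is obtained from the Huber loss [12] with a robustification parameter that grows with the sample size [10,19].

For matrix-type covariates, the standard framework is the trace regression model

$$Y_i=\langle X_i,\Theta^*\rangle+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rank at most $r$. Exponential deviation bounds for the nuclear norm penalized Huber estimator were obtained by Yu et al. [22] under finite variance, and by Kang et al. [13] under a $(1+\delta)$-th moment.

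The nuclear norm shrinks large singular values, which motivates concave penalties such as SCAD [9] and MCP [23]; see [11]. Tan et al. [20] combined such penalties with the adaptive Huber loss and defined their estimator as the unrestricted global minimizer. Assuming a cone condition and restricted strong convexity (RSC), they stated an error bound with probability $1-2\cdot7^{-(d_1+d_2)}$. They verified RSC in a neighborhood of $\Theta^*$.

Other results on robust regression with concave penalties are also local. Loh and Wainwright [16] and Loh [15] impose a side constraint. Pan et al. [17] analyze a sequence of reweighted convex programs, and Song et al. [18] treat stationary points in a ball around the true tensor. For least squares, Zhang and Zhang [24] showed that the global minimizer is itself accurate under sub-Gaussian errors. These results leave open the following question: *how concave can the penalty be before the global minimizer loses the exponential confidence that the Huber loss was meant to provide?*

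We answer this question as follows.

(1) For every concave spectral penalty and $n\le d_1d_2/2$, we give a formula for the exponent of the failure probability, with matching upper and lower bounds up to the nominal confidence level. The formula identifies $1/\sqrt{\log u}$ as the critical decay of the slope.

(2) For the SCAD, MCP, rank, logarithmic and Schatten-$q$ penalties, we find the exact order of the failure probability. It is polynomial in each case.

(3) For bounded penalties, we show that exponential confidence requires $n$ to exceed $d_1d_2$ by a constant factor. Under a loose rank constraint, $n\gtrsim r(d_1+d_2)$ suffices.

The failures involve ordinary Gaussian covariates and independent symmetric errors, so they differ from breakdown caused by leverage points [1]. Three ideas from earlier work enter the proofs. Lower bounds based on fitting the outliers were used for neural networks by Fan et al. [8]. Our interpolation estimate is a matrix analogue of the quotient property [21], and Proposition 3 adapts the parity-check argument of Candès and Tao [5].

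Section 2 states the main results, Section 3 applies them to specific penalties, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. Notations

Assume $d_1\le d_2$ and write $d=d_1+d_2$, $D=d_1d_2$ and $\kappa=\max\{1-D/n,0\}$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>d_1$. The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$. We put $\mathcal X\Delta=(\langle X_i,\Delta\rangle)_{i\le n}$, and $v_S$ denotes the restriction of a vector $v$ to an index set $S$. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

### 2.2. Methodology and main results

Let $l_\alpha(x)=x^2$ for $|x|\le\alpha$ and $l_\alpha(x)=2\alpha|x|-\alpha^2$ otherwise. Write $h=l_1$ and $H(v)=\sum_ih(v_i)$. As in [20], we consider the global minimizers over $\mathbb R^{d_1\times d_2}$ of

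$$F(\Theta)=\frac1n\sum_{i=1}^nl_\alpha(Y_i-\langle X_i,\Theta\rangle)+\mathcal R_\lambda(\Theta),\qquad \mathcal R_\lambda(\Theta)=\sum_jp_\lambda(\sigma_j(\Theta)). \tag{2}$$

The following conditions are assumed throughout.

**(C1)** The pairs $(X_i,\varepsilon_i)$ are i.i.d., with $\mathbb E[\varepsilon_i|X_i]=0$ and $\mathbb E[|\varepsilon_i|^{1+\delta}|X_i]\le\nu$ for some $\delta\in(0,1]$ and $\nu>0$.

**(C2)** $vec(X_i)\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**(C3)** $p_\lambda(t)=\lambda^2\rho(t/\lambda)$, where $\rho:[0,\infty)\to[0,\infty)$ is concave, $\rho(0)=0$ and $\rho(1)=1$.

**(C4)** $\operatorname{rank}(\Theta^*)\le r\le d_1$ and $n\ge C_0rd$. For an integer $s\in[d,rd]$ and a constant $A\ge A_0$,

$$\alpha=(\nu n/s)^{1/(1+\delta)},\qquad \lambda=A\alpha\sqrt{sd}/n .$$

Here $A_0=A_0(K)$ and $C_0=C_0(K,A)$ are sufficiently large. The constants $c_1,c_2,C_1,C_2$ below depend only on $K$. Unnumbered constants $c,C>0$ may depend on $K,A,\delta$, and on $\gamma,q$ when these appear. They do not otherwise depend on $\rho$.

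**Remark 1.** The condition $\rho(1)=1$ is only a normalization, since every nonzero concave penalty $p$ has a unique level $\lambda>0$ with $p(\lambda)=\lambda^2$. A jump at zero is allowed, so the rank penalty is included. The parameter $s$ is the nominal confidence exponent, and the target accuracy is

$$\sqrt r\lambda=A\nu^{1/(1+\delta)}\sqrt{rd/s}\,(s/n)^{\delta/(1+\delta)}.$$

The choice $s=d$ gives the tuning and the rate of [20]. The choice $s=rd$ gives the rate $(rd/n)^{\delta/(1+\delta)}$.

Let $\phi(u)=\rho(u)/u$ be the average slope of the penalty, and define

$$E_\rho(s)=\inf_{u\ge1}\ \{1+s\phi(u)^2\}\log(eu). \tag{3}$$

Taking $u=1$ shows that $E_\rho(s)\le s+1$. We will see that $E_\rho(s)$ is the exponent that the estimator actually delivers.

Let $\mathcal E$ be the event on which at most $8s$ errors satisfy $|\varepsilon_i|>\alpha/2$ and, for all $\Delta$,

$$\|\mathcal X\Delta\|_2\le C_1\big(\sqrt n\|\Delta\|_F+\sqrt d\|\Delta\|_*\big), \tag{4}$$

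$$n\|\Delta\|_F\le C_1\big(\|\mathcal X\Delta\|_1+\sqrt{nd}\|\Delta\|_*\big), \tag{5}$$

$$\sum_il_\alpha'(\varepsilon_i)\langle X_i,\Delta\rangle\le C_1\alpha\big(s\|\Delta\|_F+\sqrt{sd}\|\Delta\|_*\big). \tag{6}$$

**Proposition 1.** *For suitable $C_1\ge1$ and $c_1>0$, inequalities (4) and (5) hold with probability at least $1-2e^{-c_1n}$, and $\mathbb P(\mathcal E)\ge1-4e^{-s}$.*

The event $\mathcal E$ controls $F$ near $\Theta^*$, but it says nothing about the sizes of the largest errors. To control $F$ globally, let $T_k$ be the sum of the numbers $h(\varepsilon_i/\alpha)$ after the $k-1$ largest have been deleted. Put $k_j=\lceil s\phi(2^j)^2\rceil$ for integers $j\ge0$.

**Theorem 1** (Deterministic Bound). *Suppose that $\mathcal E$ holds and $F(\Theta)\le F(\Theta^*)$. Then $\|\Theta-\Theta^*\|_F\le C_2\sqrt r\lambda$ under any one of the following conditions:*

*(a) $T_{k_j}\le20s\rho(2^j)$ for all $j\ge0$.*

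*(b) $T_s\le20s$ and $\operatorname{rank}(\Theta)\le c_2n/d$.*

*(c) For some $k\ge1$, we have $T_k\le20s$ and*

$$\|v_S\|_1\le H(v)/12+7\sqrt{sH(v)}\quad\text{for all }v\in\operatorname{range}(\mathcal X)\text{ and }|S|<k. \tag{7}$$

The next two propositions bound the probabilities that these conditions fail.

**Proposition 2.** *For $1\le k\le n$ and $y\ge1$,*

$$\mathbb P(T_k>20sy)\le2\big\{e^{-1}y^{-1-\delta}(k/s)^\delta\big\}^k .$$

**Proposition 3.** *If $n\ge C_0s\log s$ and $k=1+\lfloor s\kappa\rfloor\ge2$, then (7) holds with probability at least $1-3e^{-\kappa n/32}$.*

For the lower bounds, consider the event

$$\mathcal B=\Big\{\inf_{\|\Theta-\Theta^*\|_F\le\lambda\sqrt{n/d}}F(\Theta)\ \ge\ \inf_\Theta F(\Theta)+\frac{\alpha^2s}n\Big\}.$$

On $\mathcal B$, every minimizer, and every sufficiently accurate approximate minimizer, has error larger than $\lambda\sqrt{n/d}\ge A\nu^{1/(1+\delta)}$. This error does not tend to zero with $n$.

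**Proposition 4.** *Let $1\le k\le s$ and $kM\ge4A^2s$. Suppose that, for each $w\in\{0,\pm1\}^n$ with $k$ nonzero entries, with probability at least $3/4$ there is a matrix $\Delta$ such that*

$$2\|\mathcal X\Delta-M\alpha w\|_2^2+n\mathcal R_\lambda(\Delta)\le kM\alpha^2/2. \tag{8}$$

*If the errors are independent of the covariates, then*

$$\mathbb P(\mathcal B)\ge\tfrac14\,\mathbb P\big(\#\{i:|\varepsilon_i|\ge2M\alpha\}\ge k\big).$$

*For some symmetric three-point error law satisfying (C1), the right side is at least $\frac14\{s/(ek(2M)^{1+\delta})\}^k$.*

Say that the estimator *succeeds at radius $R$* if $F$ attains its minimum and all minimizers lie within Frobenius distance $R$ of $\Theta^*$. Let $\Pi(R)$ be the supremum of the failure probability over all conditional error laws satisfying (C1). The results below hold for every $\Theta^*$ allowed by (C4) and every radius in the range

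$$C_2\sqrt r\lambda\le R\le\lambda\sqrt{n/d}. \tag{9}$$

**Theorem 2.** *For every penalty satisfying (C3),*

$$\Pi(R)\le C\exp\{-cE_\rho(s)\}.$$

*If $n\le D/2$ and $E_\rho(s)\le cs$, then also*

$$\Pi(R)\ge\exp\{-CE_\rho(s)\}.$$

For $n\le D/2$, the estimator therefore either attains a confidence exponent of the nominal order $s$, or has an exponent of exact order $E_\rho(s)$. Let $\rho'$ denote the right derivative of $\rho$.

**Corollary 1.** *Fix $\rho,K,A,\delta$, and consider any sequence of problems with $n\le D/2$ and $s\to\infty$. If*

$$\liminf_{u\to\infty}\rho'(u)\sqrt{\log u}>0,$$

*then $\Pi(R)\le Ce^{-c_\rho s}$ for some $c_\rho>0$. Otherwise $\Pi(R)=e^{-o(s)}$.*

**Remark 2.** The proof gives (3) the following interpretation. Fitting $k$ errors of size $\alpha u\sqrt{s/k}$ lowers $nF/\alpha^2$ by order $u\sqrt{sk}$ through the loss. A perturbation of rank about $n/d$ fits them without changing any other residual, at a penalty cost of order $s\rho(u)$. The exchange is profitable once $k\gtrsim1+s\phi(u)^2$, and each such error contributes order $\log(eu)$ to the exponent of the probability.

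For the penalties in common use, we can determine the order of the probability itself.

**Theorem 3.** *Let $n\le D/2$. Suppose that, for some $q\in[0,1)$ and $\gamma\ge1$,*

$$\rho(tu)\le\gamma t^q\rho(u)\qquad\text{for all }t,u\ge1. \tag{10}$$

*Let $u_*$ be the smallest solution of $\phi(u)=s^{-1/2}$. Then*

$$\Pi(R)\asymp s^{-\delta}\rho(u_*)^{-1-\delta}.$$

The penalties considered in [20] are bounded. For these, we can follow the failure probability as $n$ passes the ambient dimension.

**Theorem 4.** *Suppose that $\rho\le\gamma$.*

*(i) If $n\le D$, then $\Pi(R)\asymp s^{-\delta}$. Moreover, for any errors independent of the covariates,*

$$\mathbb P(\mathcal B)\ge\tfrac14\,\mathbb P\big(\max_i|\varepsilon_i|\ge24\gamma A^2s\alpha\big).$$

*(ii) Let $n>D$ and $n\ge C_0s\log s$. Put $k=1+\lfloor s\kappa\rfloor$ and $E=k\log(es/k)$. Then $\Pi(R)\le Ce^{-cE}$, and $\Pi(R)\ge e^{-CE}$ whenever $E\le cs$.*

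**Remark 3.** Take $s=d$ and $rd\ll n\le D$. Part (i) shows that the probability $1-2\cdot7^{-d}$ in [20, Theorem 2] cannot hold for the global minimizer without the cone and RSC hypotheses of that theorem. The correct worst-case failure probability is of order $d^{-\delta}$. The second assertion of (i) gives a polynomial lower bound for every fixed Student or centered Pareto law satisfying (C1).

In (ii), $E\asymp s$ exactly when $\kappa$ is bounded away from zero. The simulations in [20] all have $n>2D$, which is on the favorable side of this transition.

The perturbations responsible for failure have large rank, and this suggests a remedy.

**Corollary 2.** *Let $r\le\bar r\le c_2n/d$. For every penalty satisfying (C3), with probability at least $1-6e^{-s}$, the minimum of $F$ over $\{\operatorname{rank}(\Theta)\le\bar r\}$ is attained and every minimizer satisfies $\|\hat\Theta-\Theta^*\|_F\le C_2\sqrt r\lambda$.*

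Unlike the norm constraints in [15,16], the choice $\bar r=\lfloor c_2n/d\rfloor$ requires no knowledge of the size of $\Theta^*$.

## 3. Examples

Table 1 lists the consequences of Theorems 2–4 for $n\le D/2$ and large $s$. In the last two rows, $\rho(u)=u$ on $[0,1]$ and $\rho'(u)=\{\log(eu)\}^{-a}$ for $u\ge1$. The case $a=0$ is the nuclear norm.

**Table 1.** Worst-case failure probability of the global minimizer.

| Penalty | Failure probability |
|---|---|
| SCAD, MCP, capped $L_1$, rank | $\Pi\asymp s^{-\delta}$ |
| $\rho(u)=\log_2(1+u)$ | $\Pi\asymp s^{-\delta}(\log s)^{-1-\delta}$ |
| $\rho(u)=u^q$, $0<q<1$ | $\Pi\asymp s^{-\delta-q(1+\delta)/(2-2q)}$ |
| Slope $\{\log(eu)\}^{-a}$, $a>1/2$ | $\log(1/\Pi)\asymp s^{1/(2a)}$ |
| Slope $\{\log(eu)\}^{-a}$, $0\le a\le1/2$ | $\Pi\le Ce^{-cs}$ |

In the second row, (10) holds with $(q,\gamma)=(1/2,2)$, and $\rho(u_*)\asymp\log s$. In the third, $u_*=s^{1/(2-2q)}$. In the last two, the inequalities $\rho'(u)\le\phi(u)\le u^{-1/2}+\rho'(\sqrt u)$ give $\phi(u)\asymp\{\log(eu)\}^{-a}$, with constants depending on $a$. Hence $E_\rho(s)\asymp\inf_{L\ge1}(L+sL^{1-2a})$.

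The case $a=1/2$ shows that exponential confidence is compatible with a slope that tends to zero. For $n\le D$, it is not compatible with a fixed shape $\rho$ whose slope reaches zero.

One may also mix a bounded shape $\rho_0$ with the nuclear norm, taking $\rho(u)=(1-\tau)\rho_0(u)+\tau u$ with $\tau\in[0,1]$. Then $\phi(u)\asymp\tau+1/u$, so

$$E_\rho(s)\asymp k\log(es/k),\qquad k=\max\{1,s\tau^2\}.$$

This gives the confidence obtained by keeping a fraction $\tau$ of the nuclear norm shrinkage.

## 4. Concluding remarks

For the global minimizer, the confidence level of adaptive Huber trace regression depends on the shape of the penalty far from the origin. A local analysis does not detect this dependence. Our results show that some localization, such as a side constraint, a controlled initialization or a rank bound, is a statistical requirement for the usual concave penalties in high dimensions.

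The results assume Gaussian covariates and do not identify the constants in the exponents. For unbounded penalties and $n>D/2$, we prove only the upper bound. The conditioning of $\mathcal X$ deteriorates near $n=D$, and we expect a different formula there.

## Appendix A. Proofs of the main results

Dividing $Y_i$, $\Theta$ and $\lambda$ by $\alpha$, we may assume that

$$\alpha=1,\qquad \nu=s/n,\qquad n\lambda=A\sqrt{sd}.$$

Write $P(\Delta)=n\mathcal R_\lambda(\Delta)$ and

$$\Psi(\Delta)=n\{F(\Theta^*+\Delta)-F(\Theta^*)\}=H(\varepsilon-\mathcal X\Delta)-H(\varepsilon)+P(\Theta^*+\Delta)-P(\Theta^*).$$

The function $h$ is convex and 2-Lipschitz. It satisfies $h(a+b)\le2h(a)+2h(b)$ and

$$\min\{a^2,|a|\}\le h(a)\le\min\{a^2,2|a|\}\le2|a|^{1+\delta}.$$

Separating the entries of $v\in\mathbb R^n$ according to whether $|v_i|\le1$ gives

$$\|v\|_1\le H(v)+\sqrt{nH(v)}. \tag{11}$$

By (C3), $\rho$ is nondecreasing and subadditive, $\phi$ is nonincreasing, and $\min\{u,1\}\le\rho(u)\le\max\{u,1\}$. Since $F$ is lower semicontinuous, it attains its minimum whenever $\{F\le F(\Theta^*)\}$ is bounded.

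We also use the following bound [7]. For a standard Gaussian $N\times k$ matrix with $N\ge k$, each of the inequalities $\sigma_1\le\sqrt N+\sqrt k+t$ and $\sigma_k\ge\sqrt N-\sqrt k-t$ fails with probability at most $e^{-t^2/2}$.

**Lemma 1.** *Let $x=\|\Delta\|_F$ and $J(x)=\min\{s\rho(x\sqrt{n/s}),\ 2rn\lambda^2+\sqrt{2r}\,n\lambda x\}$. Then:*

*(i) $P(\Delta)\le jn\lambda^2\rho(x/(\lambda\sqrt j))$ whenever $\operatorname{rank}(\Delta)\le j$;*

*(ii) $n\lambda\|\Delta\|_*\le P(\Delta)+nx^2$;*

*(iii) $P(\Delta)-2J(x)\le P(\Theta^*+\Delta)-P(\Theta^*)\le P(\Delta)$.*

**Proof.** Part (i) follows from Jensen's inequality and $\|\Delta\|_*\le\sqrt jx$. Part (ii) follows from $u\le\rho(u)+u^2$.

Rotfel'd's theorem [2, Theorem IV.2.14] states that $B\mapsto\sum_jf(\sigma_j(B))$ is subadditive when $f\ge0$ is concave and $f(0)=0$. A jump at zero is covered by taking limits of $\min\{f(t),Nt\}$. This gives the upper bound in (iii).

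Let $\Delta''$ be obtained by projecting $\Delta$ on the left and right onto the orthogonal complements of the column and row spaces of $\Theta^*$. Then $\Delta'=\Delta-\Delta''$ has rank at most $2r$ and Frobenius norm at most $x$. Also $P(\Theta^*+\Delta'')=P(\Theta^*)+P(\Delta'')$. Using subadditivity twice,

$$P(\Theta^*+\Delta)-P(\Theta^*)\ge P(\Delta'')-P(\Delta')\ge P(\Delta)-2P(\Delta').$$

By (i), $P(\Delta')\le z\rho(x\sqrt{n/z})$, where $z=2rn\lambda^2=2A^2s\,rd/n\le s$. This bound is nondecreasing in $z$ and is at most $z+x\sqrt{nz}$. Hence $P(\Delta')\le J(x)$. □

**Proof of Proposition 1.** In this proof $C$ depends only on $K$. Put $L=14K$ and

$$\mathcal T=\{\Delta:\|\Delta\|_F+L\sqrt{d/n}\,\|\Delta\|_*\le1\}.$$

Gaussian comparison gives $\mathbb E\|X_1\|_{op}\le\sqrt{2Kd}$. Thus $\Sigma^{1/2}vec(\mathcal T)$ has radius at most $\sqrt K$ and Gaussian width at most $\sqrt{2Kn}/L$. By Chevet's inequality and Gaussian concentration [14], $\sup_{\mathcal T}\|\mathcal X\Delta\|_2\le C\sqrt n$ with probability at least $1-e^{-n/2}$. Homogeneity gives (4).

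Let $Z=\sup_{\mathcal T}\big|\|\mathcal X\Delta\|_1-\mathbb E\|\mathcal X\Delta\|_1\big|$. Symmetrization and contraction [14] give $\mathbb EZ\le4\sqrt{2K}\,n/L$. Moreover, $Z$ is $\sqrt{Kn}$-Lipschitz in the underlying standard Gaussian variables. Therefore

$$Z\le7\sqrt Kn/L=n/(2\sqrt K)$$

with probability at least $1-e^{-n/(2L^2)}$. Since $\mathbb E\|\mathcal X\Delta\|_1\ge3n\|\Delta\|_F/(4\sqrt K)$, homogeneity gives (5).

Next, put $\psi_i=h'(\varepsilon_i)$ and $G=\sum_i\psi_iX_i$. We have $|\psi_i|\le2$, and (C1) gives

$$|\mathbb E[\psi_i|X_i]|=|\mathbb E[\psi_i-2\varepsilon_i|X_i]|\le2s/n,\qquad \mathbb E[\psi_i^2|X_i]\le4s/n.$$

For $\|\Delta\|_F=1$ and $g=\langle X_i,\Delta\rangle$, it follows that

$$\mathbb Ee^{\psi_ig}\le1+\mathbb E[\psi_ig]+\tfrac12\mathbb E[\psi_i^2g^2e^{2|g|}]\le1+Cs/n.$$

Hence $\mathbb P(\langle G,\Delta\rangle>Cs+t)\le e^{-t}$.

Let $j=\lceil s/d\rceil$. The matrices of rank at most $j$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(d+1)j}\le36^{4s}$ [4, Lemma 3.1]. A difference of two such matrices splits into two orthogonal matrices of rank at most $j$. So the supremum of $\langle G,\cdot\rangle$ over this set is at most twice its maximum over the net. A union bound gives

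$$\Big(\sum_{i\le j}\sigma_i(G)^2\Big)^{1/2}\le Cs$$

with probability at least $1-e^{-s}$. On this event $\sigma_{j+1}(G)\le C\sqrt{sd}$. Splitting $G$ after its $j$-th singular value proves (6).

Finally, $\mathbb P(|\varepsilon_i|>1/2)\le4s/n$. By Chernoff's bound, more than $8s$ such errors occur with probability at most $e^{-s}$. Since $c_1n\ge s$ by (C4), the result follows. □

**Proof of Theorem 1.** In this proof $C$ depends only on $K$. Put $\Delta=\Theta-\Theta^*$, $x=\|\Delta\|_F$, $v=\mathcal X\Delta$ and $Q=H(v)+P(\Delta)$.

*Step 1.* We first attach a scale $u$ to $\Delta$. Let $m=\lfloor n/(4C_1^2d)\rfloor$ and $W=mn\lambda^2$, so that $W\ge A^2s/(8C_1^2)$. By (C4), we may take $s/W$ and $s/n$ smaller than any given constant depending on $K$. Define $u\ge0$ by

$$\lambda u=\max\Big\{\sigma_m(\Delta),\ \frac1m\sum_{j>m}\sigma_j(\Delta)\Big\}.$$

Then

$$P(\Delta)\ge W\rho(u). \tag{12}$$

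If the first term attains the maximum, (12) follows from the first $m$ singular values. Otherwise, sum the inequality $\rho(\sigma_j/\lambda)\ge\phi(u)\sigma_j/\lambda$ over $j>m$.

Since $\|\Delta\|_*\le\sqrt mx+m\lambda u$, we have $\sqrt d\|\Delta\|_*\le(\sqrt nx+\sqrt Wu)/(2C_1)$. Substituting in (5) and then in (4) yields

$$\sqrt nx+\|v\|_2\le C\big(\|v\|_1/\sqrt n+\sqrt Wu\big). \tag{13}$$

*Step 2.* We show that $Q\le Cs$. By (11) and (12),

$$U:=\sqrt{s/n}\,\|v\|_1+\sqrt{sW}\rho(u)\le\big(\sqrt{s/n}+\sqrt{s/W}\big)Q+\sqrt{sQ}. \tag{14}$$

By (13), the subadditivity of $\rho$, and the bound $\rho(tu)\le t\rho(u)$ for $t\ge1$,

$$J(x)\le s\rho\big(C\|v\|_1/\sqrt{ns}\big)+s\rho\big(C\sqrt{W/s}\,u\big)\le s+CU.$$

Each difference $h(\varepsilon_i-v_i)-h(\varepsilon_i)$ is at least $\frac12h(v_i)-3|v_i|$, and also at least $\frac12h(v_i)-2h(\varepsilon_i)$. Use the first bound on an index set $S$ and the second on its complement. Since $\Psi(\Delta)\le0$, Lemma 1(iii) gives

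$$Q\le6\|v_S\|_1+4H(\varepsilon_{S^c})+4s+CU. \tag{15}$$

Under (a), let $j\ge0$ be the smallest integer with $u\le2^j$, and let $S$ index the $k_j-1$ largest $|\varepsilon_i|$. Then $|S|\le s\phi(2^j)^2$ and $\phi(2^j)u\le\rho(u)$. So (13) gives

$$\|v_S\|_1\le\sqrt s\,\phi(2^j)\|v\|_2\le CU.$$

Also $\rho(2^j)\le1+2\rho(u)$, and hence $H(\varepsilon_{S^c})=T_{k_j}\le20s+40U$.

Under (b), take $c_2=1/(16C_1^2)$. Then $\operatorname{rank}(\Delta)\le c_2n/d+r<m$, so $u=0$. The preceding argument applies with $j=0$ and $k_0=s$, and it uses only $T_s\le20s$.

Under (c), let $S$ index the $k-1$ largest $|\varepsilon_i|$. Then $6\|v_S\|_1\le Q/2+42\sqrt{sQ}$ and $H(\varepsilon_{S^c})\le20s$.

In each case (15) gives $Q\le C(s+U+\sqrt{sQ})$. By (14) and the smallness of $s/n$ and $s/W$, we obtain $Q\le Cs$.

*Step 3.* We now derive the rate. Step 2 gives $Q<\min\{W,n\}$. By (12), $u<1$, and therefore $Wu^2\le W\rho(u)\le P(\Delta)$.

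Let $S_0=\{i:|\varepsilon_i|>1/2\}$, $H_0=H(v_{S_0^c})$ and $Q_0=H_0+P(\Delta)$. On $\mathcal E$ we have $\|v_{S_0}\|_1\le\sqrt{8s}\|v\|_2$, so this part of $\|v\|_1$ can be absorbed in the left side of (13). By (11), $\|v_{S_0^c}\|_1\le2\sqrt{nH_0}$. Consequently $nx^2\le CQ_0$.

For $|a|\le1/2$, the function $h$ has second derivative 2 within distance $1/2$ of $a$. Thus, for all $t$,

$$h(a-t)-h(a)+h'(a)t\ge l_{1/2}(t)\ge h(t)/2.$$

For other $a$, the left side is nonnegative. Combining this with $\Psi(\Delta)\le0$, (6) and Lemma 1(ii)–(iii), we get

$$\tfrac12Q_0\le C_1sx+\frac{C_1}A\{P(\Delta)+nx^2\}+4rn\lambda^2+2\sqrt{2r}\,n\lambda x.$$

For $A\ge A_0$, the second term on the right is at most $Q_0/4$. Also $s\le\sqrt{srd}\le\sqrt r\,n\lambda$. Hence $x^2\le C(r\lambda^2+\sqrt r\lambda x)$, which proves the theorem. □

**Proof of Proposition 2.** Put $x=18sy$, $M=x/(2k)$ and $b=2e(s/x)M^{-\delta}$. The probability that at least $k$ errors exceed $M$ in absolute value is at most

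$$\binom nk\Big(\frac s{nM^{1+\delta}}\Big)^k\le b^k.$$

Outside this event, $T_k\le\sum_iZ_i$, where $Z_i=h(\varepsilon_i)I\{|\varepsilon_i|\le M\}$. These variables lie in $[0,2M]$ and satisfy $\sum_i\mathbb EZ_i\le2s$ and $\sum_i\mathbb EZ_i^2\le V:=4sM^{1-\delta}$. Bennett's inequality [3, Theorem 2.9] yields

$$\mathbb P\Big(\sum_iZ_i>2s+x\Big)\le\Big(\frac{eV}{2Mx}\Big)^{x/(2M)}=b^k.$$

Finally, $2s+x\le20sy$ and $b\le e^{-1}y^{-1-\delta}(k/s)^\delta$. □

**Proof of Proposition 3.** Put $N=n-D=\kappa n$. By (C2), the range of $\mathcal X$ is a uniformly distributed $D$-dimensional subspace of $\mathbb R^n$. It therefore has the same law as the kernel of a standard Gaussian $N\times n$ matrix $\Gamma$, and it suffices to prove (7) for this kernel.

Let $k'=36^2(k-1)\le36^2s\kappa$. For large $C_0$, the sample size conditions give $k'\log(en)\le N/64$. By the Gaussian singular value bounds and a union bound, the following hold with probability at least $1-3e^{-N/32}$:

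- $\|\Gamma\|_{op}\le3\sqrt n$;
- every submatrix with $k'$ columns has all singular values in $[\sqrt N/2,\,3\sqrt N/2]$.

Let $\Gamma v=0$ and write $v=a+b$, where $a_i=v_iI\{|v_i|\le1\}$. Then $\|a\|_2^2+\|b\|_1\le H(v)$ and $\|\Gamma b\|_2=\|\Gamma a\|_2\le3\sqrt{nH(v)}$.

Partition the indices into blocks $I_0,I_1,\dots$ of size $k'$ in decreasing order of $|b_i|$, the last block possibly smaller. Since $\sum_{l\ge1}\|b_{I_l}\|_2\le\|b\|_1/\sqrt{k'}$,

$$\|b_{I_0}\|_2\le\frac{2\|\Gamma b\|_2}{\sqrt N}+\frac{3\|b\|_1}{\sqrt{k'}}\le6\sqrt{H(v)/\kappa}+\frac{3H(v)}{\sqrt{k'}}.$$

For $|S|<k$ we have $\|v_S\|_1\le\sqrt{k-1}\,(\|a\|_2+\|b_{I_0}\|_2)$. As $k-1\le s\kappa$, this gives (7). □

**Proof of Proposition 4.** Note that $M\ge1$. Partition the event $\{\#\{i:|\varepsilon_i|\ge2M\}\ge k\}$ according to the set $S$ of the first $k$ such indices and the signs of the corresponding errors. Fix one part, and encode $S$ and the signs by $w$.

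Conditionally on this part, each $\varepsilon_i$ with $i\notin S$ has either its original law or that law conditioned on $|\varepsilon_i|<2M$. The conditional mean of $H(\varepsilon_{S^c})$ is therefore at most $2s$. So $H(\varepsilon_{S^c})\le4s$ with conditional probability at least $1/2$. Independently, with probability at least $1/2$, the design satisfies (4) and admits a solution of (8). It suffices to show that $\mathcal B$ holds when all these events occur.

Take $\Delta$ satisfying (8) and put $z=\mathcal X\Delta-Mw$. For $i\in S$ we have $h(\varepsilon_i-Mw_i)=h(\varepsilon_i)-2M$, and so

$$h(\varepsilon_i-Mw_i-z_i)\le h(\varepsilon_i)-2M+1+z_i^2.$$

For $i\notin S$ we have $h(\varepsilon_i-z_i)\le2h(\varepsilon_i)+2z_i^2$. By Lemma 1(iii),

$$\Psi(\Delta)\le-kM+4s+2\|z\|_2^2+P(\Delta)\le-2A^2s+4s.$$

Now let $\Delta$ be any matrix with $x=\|\Delta\|_F\le\lambda\sqrt{n/d}$, that is, $nx^2\le A^2s$. Put $v=\mathcal X\Delta$. By (4) and Lemma 1(ii),

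$$2\|v_S\|_1\le2\sqrt s\|v\|_2\le2C_1As+\frac{2C_1}A\{P(\Delta)+A^2s\}\le P(\Delta)+4C_1As.$$

Also $J(x)\le s\rho(A)\le As$. Hence

$$\Psi(\Delta)\ge-2\|v_S\|_1-H(\varepsilon_{S^c})+P(\Delta)-2J(x)\ge-A^2s-4s.$$

The two bounds on $\Psi$ differ by $(A^2-8)s\ge s$, so $\mathcal B$ holds.

For the last assertion, let $\varepsilon_i=\pm2M$ with probability $\theta/2$ each and $\varepsilon_i=0$ otherwise, where $\theta=(s/n)(2M)^{-1-\delta}$. This law satisfies (C1), and $2n\theta\le s/M\le k$. The probability of exactly $k$ nonzero errors is at least

$$(n\theta/k)^ke^{-2n\theta}\ge\{n\theta/(ek)\}^k .\qquad\square$$

**Lemma 2.** *Let $n\le D/2$ and $u\ge1$, and let $k$ be an integer with $100A^4s\phi(u)^2\le k\le s$. Then the hypotheses of Proposition 4 hold with $M=u\sqrt{s/k}$.*

**Proof.** First, $kM=u\sqrt{sk}\ge10A^2s\rho(u)\ge4A^2s$.

Let $j=\lceil2n/d_2\rceil$. Then $j\le d_1$ and $2n/d\le j\le5n/d$. The matrices supported on the first $j$ rows form a space of dimension at least $2n$. With probability at least $1-e^{-n/100}\ge3/4$, the restriction of $\mathcal X$ to this space has $n$-th singular value at least $\sqrt{n/K}/4$.

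On that event there is a matrix $\Delta$ of rank at most $j$ with $\mathcal X\Delta=Mw$ and

$$\|\Delta\|_F\le4u\sqrt{Ks/n}\le u\lambda\sqrt j,$$

where the last inequality uses $\lambda\sqrt j\ge A\sqrt{2s/n}$. Lemma 1(i) gives $P(\Delta)\le5A^2s\rho(u)\le kM/2$. □

**Proof of Theorem 2.** *Upper bound.* Let $j_*$ be the first index with $k_j=1$, and put $j_*=\infty$ if there is none. In Theorem 1(a), the conditions with $j>j_*$ follow from the one with $j=j_*$. Propositions 1 and 2 therefore give

$$\Pi(R)\le4e^{-s}+2\sum_{j\le j_*}b_j^{k_j},\qquad b_j=e^{-1}\rho(2^j)^{-1-\delta}(k_j/s)^\delta. \tag{16}$$

Since $\phi(2u)\ge\phi(u)/2$, we have $s\phi(2^j)^2\ge1/4$ for $j\le j_*$. It follows that $k_j/s\le\min\{1,4\phi(2^j)^2\}\le2\phi(2^j)$, and so

$$b_j\le e^{-1}2^{(1-j)\delta}\le(e2^j)^{-\delta/4}.$$

Moreover, $k_j\log(e2^j)$ is at least both $E_\rho(s)/2$ and $\log(e2^j)$. Thus

$$b_j^{k_j}\le e^{-\delta E_\rho(s)/16}(e2^j)^{-\delta/8}.$$

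Summing over $j$ and using $E_\rho(s)\le s+1$ proves the upper bound.

*Lower bound.* Let $u$ attain the infimum in (3), and put $k=\lceil100A^4s\phi(u)^2\rceil$. Then $k\log(eu)\le100A^4E_\rho(s)$. In particular, $k\le s$ when $E_\rho(s)\le s/(100A^4)$. By Lemma 2 and Proposition 4,

$$\Pi(R)\ge\frac14\Big\{\frac{(s/k)^{(1-\delta)/2}}{e(2u)^{1+\delta}}\Big\}^k\ge\frac14(4eu^2)^{-k}\ge e^{-CE_\rho(s)}.\qquad\square$$

**Proof of Corollary 1.** Let $a=\inf_{u\ge1}\phi(u)^2\log(eu)$. If $a>0$, then $E_\rho(s)\ge as$. If $a=0$, then $E_\rho(s)=o(s)$, because $\limsup_sE_\rho(s)/s\le\phi(u)^2\log(eu)$ for every fixed $u$. By Theorem 2, it remains to show that $a>0$ is equivalent to the slope condition.

The function $\phi$ is positive and continuous on $[1,\infty)$, and $\phi\ge\rho'$. So the slope condition implies $a>0$. Conversely, concavity gives, for $u>1$,

$$\rho'(u)\ge\frac{\rho(u^2)-\rho(u)}{u^2}\ge\phi(u^2)-\frac1u.$$

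Hence $\liminf_{u\to\infty}\rho'(u)\sqrt{\log u}\ge\sqrt{a/2}$. □

**Proof of Theorem 3.** Put $\beta=s^{-\delta}\rho(u_*)^{-1-\delta}$. Condition (10) says that $\phi(tu)\le\gamma t^{q-1}\phi(u)$. Thus $u_*$ exists and $u_*\le(\gamma\sqrt s)^{1/(1-q)}$. In particular, $e^{-s}\le C\beta$.

In (16), $j_*$ is finite, $2^{j_*}\ge u_*$, and $1/4\le s\phi(2^{j_*})^2\le1$. For $j\le j_*$ and $t=2^{j_*-j}$, we have

$$\rho(u_*)\le t\rho(2^j),\qquad \frac{t^{2-2q}}{4\gamma^2}\le k_j\le t^2.$$

Hence $b_j\le\min\{e^{-1},t^4\beta\}$, and

$$\sum_{j\le j_*}b_j^{k_j}\le\beta\sum_{t\in\{1,2,4,\dots\}}t^4\exp\Big(1-\frac{t^{2-2q}}{4\gamma^2}\Big)\le C\beta.$$

For the lower bound, take $u=t_0u_*$ with $t_0=(10\gamma A^2)^{1/(1-q)}$. Then $100A^4s\phi(u)^2\le1$. Lemma 2 applies with $k=1$ and $M=u\sqrt s=t_0s\rho(u_*)$. Proposition 4 gives $\Pi(R)\ge csM^{-1-\delta}\ge c\beta$. □

**Proof of Theorem 4.** *Upper bounds.* Apply Theorem 1(c) with $k=1+\lfloor s\kappa\rfloor\le s$. Condition (7) is trivial when $k=1$. Propositions 1–3 give

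$$\Pi(R)\le4e^{-s}+2\{e^{-1}(k/s)^\delta\}^k+3e^{-\kappa n/32}I\{k\ge2\}.$$

For $k=1$ this is at most $Cs^{-\delta}$. For $k\ge2$ we have $E\le s$ and $E\le2s\kappa\log(es)\le\kappa n/32$, so it is at most $Ce^{-\delta E}$.

*Lower bounds.* Every matrix of rank at most $3n/d$ satisfies $P(\Delta)\le3\gamma A^2s$.

Suppose that $n\le D$. Almost surely, $\mathcal X$ maps the matrices supported on the first $\lceil n/d_2\rceil\le3n/d$ rows onto $\mathbb R^n$. So Proposition 4 applies with $k=1$ and $M=12\gamma A^2s$. This proves both lower bounds in (i).

Suppose that $n>D$. Every matrix then has rank at most $d_1\le2n/d$. Put $k'=\lceil384\gamma A^2\rceil k$ and $M=12\gamma A^2s/k'$. Then $32M\kappa\le1$, and $k'\le s$ when $E\le cs$.

Given $w$ with $k'$ nonzero entries, choose $\Delta$ so that $\mathcal X\Delta$ is the orthogonal projection of $Mw$ onto $\operatorname{range}(\mathcal X)$. By rotation invariance, $\mathbb E\|\mathcal X\Delta-Mw\|_2^2=\kappa k'M^2$. By Markov's inequality, with probability at least $3/4$,

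$$2\|\mathcal X\Delta-Mw\|_2^2+P(\Delta)\le8\kappa k'M^2+3\gamma A^2s\le k'M/2.$$

Proposition 4 now gives $\Pi(R)\ge\frac14\{c(k'/s)^\delta\}^{k'}\ge e^{-CE}$. □

**Proof of Corollary 2.** By Propositions 1 and 2, the event $\mathcal E\cap\{T_s\le20s\}$ has probability at least $1-6e^{-s}$. On this event, consider the set

$$\{\Theta:\operatorname{rank}(\Theta)\le\bar r,\ F(\Theta)\le F(\Theta^*)\}.$$

It is closed and contains $\Theta^*$. By Theorem 1(b), it lies within distance $C_2\sqrt r\lambda$ of $\Theta^*$. The constrained minimum is therefore attained, and every minimizer belongs to this set. □
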